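\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\dx{\,\mathrm{d}}
\newcommand\KL{\mathrm{KL}}

\title{Conditional Generative Models Can Be Corrected:\\ Optimal Pointwise Guarantees for Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional generative model is trained to match the posterior on average over the observations, but it is used for a single one. If the averaged Wasserstein error is $\varepsilon$ and the generator is Lipschitz continuous, the known guarantee for a fixed observation in $\R^n$ has order $\varepsilon^{1/(n+1)}$. We show that, whenever the noise has an additive Gaussian component, the output can be corrected to have error of order $\varepsilon\log^{n/2}(1/\varepsilon)$. The correction uses neither the forward operator nor data, it needs only a moment bound on the prior, and the generator may be discontinuous. The rate is optimal, including the power of the logarithm and the asymptotic dependence on the evidence. Without the correction, or without the assumption on the noise, the exponent $1/(n+1)$ is sharp. For normalizing flows we give a simple rejection sampler whose pointwise Kullback--Leibler error is linear in the training loss for bounded forward operators, and linear up to a logarithmic factor in general.
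\end{abstract}

\section{Introduction}

Conditional generative neural networks (NNs) are a standard tool for quantifying uncertainty in inverse problems \citep{AO2018,ALKRK2019}. One trains a generator $G$ such that, for a latent distribution $P_Z$, the measure $Q_y\coloneqq G(y,\cdot)_\#P_Z$ approximates the posterior $P_{X|Y=y}$. Successful training provides a bound of the form
\begin{equation}\label{eq:loss}
\E_{y\sim P_Y}\big[W_1(P_{X|Y=y},Q_y)\big]\le\varepsilon
\end{equation}
in the Wasserstein-1 distance, or its analogue in the Kullback--Leibler (KL) divergence. The user, however, holds one observation $\tilde y\in\R^n$. In this paper we determine how much \eqref{eq:loss} reveals about the posterior at $\tilde y$.

The continuous dependence of the posterior on the observation is well understood \citep{Stuart2010,Latz2020,Sprungk2020}. Building on it, \citet[Theorem 5]{AHS2023} deduced from \eqref{eq:loss} that
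\begin{equation}\label{eq:old}
W_1(P_{X|Y=\tilde y},Q_{\tilde y})\le C\varepsilon^{\frac1{n+1}}.
\end{equation}
They work with a bounded likelihood and a prior with finite second moment, and they make the following \emph{Lipschitz assumptions}. The log-likelihood is locally Lipschitz in $y$ with a constant that is square integrable under the prior. The evidence $p_Y$ has a bounded gradient and is positive at $\tilde y$. The Jacobian $\nabla_yG(y,z)$ is locally bounded, uniformly in $z$. They ask whether \eqref{eq:old} is tight, and whether there is a direct guarantee for the KL loss.

We are not aware of an improvement of \eqref{eq:old}. \citet{RMDO2023} study qualitative convergence at a fixed observation and propose to evaluate the generator at randomly perturbed observations. \citet{GDM2023} show empirically that small perturbations of the observation can spoil a learned posterior. The minimax rates of \citet{PMK2026} concern the averaged loss, that is, the size of $\varepsilon$. Learned posteriors have also been corrected with the help of the forward operator or the likelihood \citep{SROH2022,Dax2023}.

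Our main result is Theorem~\ref{thm:main}. Suppose that the noise contains an additive Gaussian component with standard deviation $\sigma$. From $G$, $\sigma$, $\varepsilon$ and a bound on the first moment of the prior we construct a probability measure $\widehat Q_{\tilde y}$ such that, for small $\varepsilon$,
\begin{equation}\label{eq:new}
W_1(P_{X|Y=\tilde y},\widehat Q_{\tilde y})\le \frac{C_n}{\sigma^np_Y(\tilde y)}\;\varepsilon\,\log^{n/2}\frac1\varepsilon .
\end{equation}
Here $C_n$ depends only on $n$, and the generator and the forward operator only have to be measurable. A pointwise accuracy $\delta$ thus requires a loss of order $\delta/\log^{n/2}(1/\delta)$ instead of $\delta^{n+1}$. By Theorem~\ref{thm:lower}, the bound \eqref{eq:new} is optimal up to the value of $C_n$, even for a known linear forward operator under the Lipschitz assumptions. Theorem~\ref{thm:kl} gives a counterpart for the KL loss, with a sampler that needs at most two proposals on average.

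Compared with \eqref{eq:old}, we modify the output of the generator and we restrict the noise model. Appendix~\ref{app:examples} shows that the exponent $1/(n+1)$ is sharp if either change is omitted. In particular, the rate in \eqref{eq:old} is tight.

Several of our tools are classical. Turning average-case accuracy into accuracy at every input is the idea of self-correction \citep{BLR1993}. Selecting a model consistent with the available information, and bounding the distance between two such models, is the approach of optimal recovery \citep{MR1977}. A frequency cut-off at a logarithmic level is standard for Gaussian mixtures \citep{Scricciolo2012,Kim2014}. Recent sharp inequalities for such mixtures \citep{JG2026,CW2026} start from closeness of the mixture densities, which are the evidences in our setting. The loss \eqref{eq:loss} does not make the evidences of two consistent models close. We avoid this difficulty by multiplying the difference of their posteriors by both evidences.

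\paragraph{Outline of the paper.}
Section~\ref{sec:main} contains three lemmata, the main theorem and the matching lower bound. In Section~\ref{sec:models} we give explicit procedures and guarantees for three types of conditional generative models. Appendix~\ref{app:examples} contains the two examples in which the exponent $1/(n+1)$ cannot be improved.

\section{Optimal Pointwise Robustness of Corrected Generative NNs}\label{sec:main}

Let $(X,U)$ be a random variable in $\R^m\times\R^n$ with law $\mu$, let $\sigma>0$, and consider the inverse problem
\begin{equation}\label{eq:model}
Y=U+\sigma\Xi,\qquad \Xi\sim\mathcal N(0,I_n)\ \text{independent of }(X,U).
\end{equation}
The choice $U=f(X)$ with a measurable forward operator $f$ gives additive Gaussian noise. Since $U$ may contain further randomness, \eqref{eq:model} also covers Gaussian noise with any covariance $\Sigma\succeq\sigma^2I_n$, additive Gaussian noise combined with multiplicative noise, and Poisson--Gaussian noise.

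Fix $M>0$. A \emph{model} is a probability measure $\nu$ on $\R^m\times\R^n$ with $\int\|x\|\dx\nu(x,u)\le M$, and $\mathcal M$ is the set of all models. We assume $\mu\in\mathcal M$. The normalized evidence and the posterior of a model are
\[
\alpha_\nu(y)\coloneqq\int e^{-\frac{\|y-u\|^2}{2\sigma^2}}\dx\nu(x,u)\in(0,1],\qquad
P^\nu_y(A)\coloneqq\frac1{\alpha_\nu(y)}\int 1_A(x)\,e^{-\frac{\|y-u\|^2}{2\sigma^2}}\dx\nu(x,u).
\]
Thus $\alpha_\mu=(2\pi\sigma^2)^{n/2}p_Y$, and $P^\mu_y$ is the continuous version of $P_{X|Y=y}$. We write $P\varphi=\int\varphi\dx P$ and use the Kantorovich--Rubinstein formula \citep[Remark 6.5]{Villani2009}
\[
W_1(P,Q)=\sup_{\mathrm{Lip}(\varphi)\le1}(P\varphi-Q\varphi).
\]
The generator is a measurable map $G\colon\R^n\times\R^d\to\R^m$ such that each $Q_y$ has a finite first moment. Its loss under the model $\nu$ is
\[
L(\nu)\coloneqq(2\pi\sigma^2)^{-n/2}\int_{\R^n}W_1(P^\nu_y,Q_y)\,\alpha_\nu(y)\dx y,
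\]
so that \eqref{eq:loss} reads $L(\mu)\le\varepsilon$. The volume of the unit ball in $\R^n$ is denoted by $S_n$.

Replacing $y$ and $u$ by $(y-\tilde y)/\sigma$ and $(u-\tilde y)/\sigma$ changes neither $\alpha_\nu(\tilde y)$ nor $P^\nu_{\tilde y}$ nor $L(\nu)$. In proofs of upper bounds we may therefore take $\sigma=1$ and $\tilde y=0$.

We first bound the growth of the evidence. The lemma is a form of the Harnack inequality for the heat semigroup, cf.\ \citet{Wang1997} and \citet[Lemma A.1]{JZ2009}.

\begin{lemma}[Growth of the evidence]\label{lem:growth}
Let $\sigma=1$, $N>0$ and $\alpha_\nu(0)\ge e^{-N}$. Then, for all $y\in\R^n$,
\[
\alpha_\nu(y)\le\alpha_\nu(0)\exp\big(\min\{N,\sqrt{2N}\|y\|\}\big).
\]
\end{lemma}

\begin{proof}
The bound with $N$ follows from $\alpha_\nu\le1$, so it remains to prove the other bound for $0<\|y\|<\sqrt{2N}$. Put $\theta=\|y\|/\sqrt{2N}\in(0,1)$. From $\langle y,u\rangle\le\frac\theta2\|u\|^2+\frac1{2\theta}\|y\|^2$ and Jensen's inequality we get
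\[
\alpha_\nu(y)\le e^{\frac{\|y\|^2}{2\theta}}\int e^{-(1-\theta)\frac{\|u\|^2}2}\dx\nu
\le e^{\frac{\|y\|^2}{2\theta}}\alpha_\nu(0)^{1-\theta}
\le\alpha_\nu(0)\,e^{\frac{\|y\|^2}{2\theta}+\theta N}=\alpha_\nu(0)\,e^{\sqrt{2N}\|y\|}.\qedhere
\]
\end{proof}

This growth can be cancelled by a window with small bandwidth. We use a product of sinc functions, as in the classical construction of \citet{Ingham1934}.

\begin{lemma}[Band-limited window]\label{lem:window}
For every integer $N\ge1$ there is a random vector $V\in\R^n$ with $\|V\|\le7\sqrt{nN}\log(eN)$ whose characteristic function $w(y)=\E[e^{i\langle V,y\rangle}]$ satisfies
\[
|w(y)|\le\exp\big(1-\min\{N,\sqrt{2N}\|y\|\}\big)\qquad\text{for all }y\in\R^n.
\]
\end{lemma}

\begin{proof}
We have $(\sin s/s)^2\le(1+s^2/3)^{-1}$ for all $s\in\R$. For $s^2\ge3/2$ this follows from $\sin^2s\le1$. For $|s|\le\pi$, Euler's product formula gives the stronger bound $e^{-s^2/3}$.

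Let $V=V_1+\dots+V_N$, where the $V_j$ are independent and uniformly distributed on $[-t_j,t_j]^n$ with $t_j=e\sqrt{6N}/j$. Then $\|V\|\le\sqrt n\sum_jt_j\le7\sqrt{nN}\log(eN)$, and
\[
\big|\E[e^{i\langle V_j,y\rangle}]\big|\le\prod_{k=1}^n\Big(1+\frac{t_j^2y_k^2}3\Big)^{-1/2}\le\Big(1+\frac{2Ne^2\|y\|^2}{j^2}\Big)^{-1/2}.
\]
This is at most $1/e$ if $j\le\sqrt{2N}\|y\|$, which holds for at least $\min\{N,\sqrt{2N}\|y\|\}-1$ of the indices.
\end{proof}

The next lemma is the central step. If the same generator is accurate on average for two models, then their posteriors are close at every observation where both have sufficient evidence.

\begin{lemma}[Rigidity of the posterior]\label{lem:rigid}
Let $0<\varepsilon\le M$, let $N\ge1$ be an integer, and let $\nu_1,\nu_2\in\mathcal M$ satisfy $a_j\coloneqq\alpha_{\nu_j}(\tilde y)\ge e^{-N}$ for $j=1,2$. With
\begin{equation}\label{eq:R}
R\coloneqq\sqrt{8\big(\log(M/\varepsilon)+2N+n\big)}+7\sqrt{nN}\log(eN)
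\end{equation}
it holds
\[
W_1(P^{\nu_1}_{\tilde y},P^{\nu_2}_{\tilde y})\le\frac{eS_nR^n}{(2\pi)^{n/2}}\Big(\frac{L(\nu_1)}{a_1}+\frac{L(\nu_2)}{a_2}\Big)+2\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\sigma=1$ and $\tilde y=0$. Fix a $1$-Lipschitz function $\varphi$ and set
\[
H(y)\coloneqq\alpha_{\nu_1}(y)\,\alpha_{\nu_2}(y)\,\big(P^{\nu_1}_y\varphi-P^{\nu_2}_y\varphi\big).
\]
Let $V$ and $w$ be as in Lemma~\ref{lem:window}. By Lemma~\ref{lem:growth} we have $|w|\,\alpha_{\nu_j}\le e\,a_j$ on $\R^n$. Together with $|P^{\nu_1}_y\varphi-P^{\nu_2}_y\varphi|\le W_1(P^{\nu_1}_y,Q_y)+W_1(P^{\nu_2}_y,Q_y)$, this gives
\begin{equation}\label{eq:L1}
\|wH\|_{L^1}\le e\,(2\pi)^{n/2}\big(a_2L(\nu_1)+a_1L(\nu_2)\big).
\end{equation}

Next we show that $wH$ is almost band-limited. By the parallelogram identity,
\[
H(y)=\iint\big(\varphi(x)-\varphi(x')\big)\,e^{-\frac{\|u-u'\|^2}4}\,e^{-\|y-\frac{u+u'}2\|^2}\dx\nu_1(x,u)\dx\nu_2(x',u')
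=\int e^{-\|y-v\|^2}\dx\lambda(v),
\]
where $\lambda$ is a signed measure of total variation at most $\iint\|x-x'\|\dx\nu_1\dx\nu_2\le2M$. Let $g$ be the density of $\mathcal N(0,2I_n)$ and $\widehat\lambda(\zeta)=\int e^{-i\langle\zeta,v\rangle}\dx\lambda(v)$. Since $e^{-\|y\|^2}=\int e^{i\langle\zeta,y\rangle}g(\zeta)\dx\zeta$, we obtain
\[
w(y)H(y)=\int e^{i\langle\zeta,y\rangle}F(\zeta)\dx\zeta,\qquad F(\zeta)\coloneqq\E\big[g(\zeta-V)\,\widehat\lambda(\zeta-V)\big].
\]
Denote the first summand in \eqref{eq:R} by $R_0$. We have $|\widehat\lambda|\le2M$, $\|V\|\le R-R_0$ and $\int e^{\|\zeta\|^2/8}g(\zeta)\dx\zeta=2^{n/2}$. Hence
\[
\int_{\|\zeta\|>R}|F|\dx\zeta\le2M\int_{\|\zeta\|>R_0}g\dx\zeta\le2M\,2^{n/2}e^{-R_0^2/8}\le2\varepsilon e^{-2N}\le2\varepsilon a_1a_2 .
\]
On the ball $\|\zeta\|\le R$ we use $|F|\le(2\pi)^{-n}\|wH\|_{L^1}$, which holds by Fourier inversion. As $w(0)=1$, we arrive at
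\[
a_1a_2\,\big|P^{\nu_1}_0\varphi-P^{\nu_2}_0\varphi\big|=|H(0)|\le\int|F|\dx\zeta\le\frac{S_nR^n}{(2\pi)^n}\|wH\|_{L^1}+2\varepsilon a_1a_2 .
\]
Now insert \eqref{eq:L1}, divide by $a_1a_2$ and take the supremum over $\varphi$.
\end{proof}

The lemma suggests the following correction. Among all models under which $G$ has loss at most $\varepsilon$, we pick one that makes the given observation as likely as possible, up to a factor of two. More precisely, let
\begin{equation}\label{eq:program}
\alpha^*\coloneqq\sup\big\{\alpha_\nu(\tilde y):\ \nu\in\mathcal M,\ L(\nu)\le\varepsilon\big\},
\end{equation}
and choose any $\widehat\mu\in\mathcal M$ with $L(\widehat\mu)\le\varepsilon$ and $\alpha_{\widehat\mu}(\tilde y)\ge\alpha^*/2$. We call $\widehat Q_{\tilde y}\coloneqq P^{\widehat\mu}_{\tilde y}$ a \emph{maximum evidence correction} of $G$ at $\tilde y$. Its definition involves only $G$, $\tilde y$, $\sigma$, $M$ and $\varepsilon$. It exists under \eqref{eq:loss}, because $\mu$ is then feasible in \eqref{eq:program}.

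\begin{theorem}\label{thm:main}
Consider the inverse problem \eqref{eq:model} with $\E\|X\|\le M$, and let $G$ satisfy \eqref{eq:loss} for some $0<\varepsilon\le M$. Let $\tilde y\in\R^n$ be arbitrary, put
\[
\alpha\coloneqq(2\pi\sigma^2)^{n/2}p_Y(\tilde y),\qquad N\coloneqq\lceil\log(2/\alpha)\rceil,
\]
and define $R$ by \eqref{eq:R}. Then every maximum evidence correction satisfies
\begin{equation}\label{eq:main}
W_1(P_{X|Y=\tilde y},\widehat Q_{\tilde y})\le\frac{3eS_nR^n}{(2\pi)^{n/2}}\,\frac\varepsilon\alpha+2\varepsilon
\le C_n\,\frac\varepsilon\alpha\,\Big(\log\frac M\varepsilon+N\log^2(eN)\Big)^{n/2},
\end{equation}
where $C_n$ depends only on $n$.
\end{theorem}

\begin{proof}
Since $\mu$ is feasible in \eqref{eq:program}, we have $\alpha_{\widehat\mu}(\tilde y)\ge\alpha/2\ge e^{-N}$. Lemma~\ref{lem:rigid} with $\nu_1=\mu$ and $\nu_2=\widehat\mu$ gives the first inequality. The second follows from \eqref{eq:R}, since $N\ge1$ and $\alpha\le1$.
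\end{proof}

For fixed $M$ and $\alpha$ and small $\varepsilon$, the last bracket in \eqref{eq:main} is at most $2\log(1/\varepsilon)$. This proves \eqref{eq:new}.

\begin{remark}
Problem \eqref{eq:program} is convex. Its objective is linear in $\nu$, and
\[
\alpha_\nu(y)\,W_1(P^\nu_y,Q_y)=\sup_{\mathrm{Lip}(\varphi)\le1}\int\big(\varphi(x)-Q_y\varphi\big)e^{-\frac{\|y-u\|^2}{2\sigma^2}}\dx\nu(x,u)
\]
is a supremum of linear functions of $\nu$. It is infinite-dimensional, however, and we do not claim that it can be solved efficiently. Explicit alternatives are given in Section~\ref{sec:models}. If no moment bound is known, one may take $M=1/\varepsilon$, which is admissible for small $\varepsilon$ and changes only the constant in \eqref{eq:new}.
\end{remark}

No correction is needed if the generator samples the exact posterior of some surrogate model, for instance one with a learned prior and a learned forward operator.

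\begin{corollary}
In the setting of Theorem~\ref{thm:main}, assume that $Q_y=P^\nu_y$ for some $\nu\in\mathcal M$ and all $y$. Then \eqref{eq:main} holds with $Q_{\tilde y}$ in place of $\widehat Q_{\tilde y}$, and with any integer $N\ge1$ such that $\min\{\alpha,\alpha_\nu(\tilde y)\}\ge e^{-N}$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:rigid} to $\mu$ and $\nu$, and note that $L(\nu)=0$.
\end{proof}

We also obtain a counterpart of the bound on adversarial attacks in \citet[Corollary 8]{AHS2023}. After the correction, an attack can exploit little more than the sensitivity of the true posterior.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $B>0$. There is a constant $C$, depending only on $n$ and $\min_{\|\delta\|\le B}\alpha_\mu(\tilde y+\delta)$, such that for all $\|\delta\|\le B$
\[
W_1(P_{X|Y=\tilde y},\widehat Q_{\tilde y+\delta})\le W_1(P_{X|Y=\tilde y},P_{X|Y=\tilde y+\delta})+C\varepsilon\log^{n/2}(eM/\varepsilon).
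\]
\end{corollary}

\begin{proof}
The minimum is positive because $\alpha_\mu$ is continuous and positive. Use the triangle inequality and Theorem~\ref{thm:main} at $\tilde y+\delta$.
\end{proof}

Finally, we show that no correction can do better. We construct two priors that cannot be told apart from the generator, the likelihood and the evidence. They differ in how a small mass is assigned to a distant mode.

\begin{theorem}\label{thm:lower}
Let $m=n+1$, $f(u,t)=u$ for $(u,t)\in\R^n\times\R$, and $Y=f(X)+\Xi$. For every $\tilde y\in\R^n$ and all sufficiently small $\varepsilon>0$ there are two absolutely continuous priors and one generator with the following properties.
\begin{enumerate}
\item[(i)] Under both priors, $\E\|X\|^2\le n+3$ and $P_Y=\mathcal N(0,2I_n)$.
\item[(ii)] The generator satisfies $\|\nabla_yG\|\le1/2$, and \eqref{eq:loss} holds under both priors.
\item[(iii)] The two posteriors $P_y$ and $P'_y$ satisfy
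\[
W_1(P_{\tilde y},P'_{\tilde y})\ge\frac1{2(1+\sqrt{2n})}\,\frac\varepsilon{p_Y(\tilde y)}\Big(\frac{\log(1/\varepsilon)}{16\pi^2n}\Big)^{n/2}.
\]
\end{enumerate}
Consequently, any probability measure computed from $G$, $\tilde y$, $\varepsilon$, the moment bound, the likelihood and $P_Y$ is at least half this distance away from the true posterior for one of the two priors.
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon/(1+\sqrt{2n})$ and let $\psi\colon\R^n\to[-1,1]$ be measurable. Let $X=(U,T)$ with
\[
U\sim\mathcal N(0,I_n),\qquad T=T_0+\eta^{-1/2}J,\qquad \mathbb P(J=1\,|\,U)=\eta\,(1+\psi(U)),
\]
where $J\in\{0,1\}$ and $T_0\sim\mathcal N(0,1)$ is independent of $(U,J)$. Then (i) holds, and the law of $U$ given $Y=y$ is $\mathcal N(y/2,I_n/2)$.

The first prior is the one with $\psi=0$. Under it, $T$ is independent of $(U,Y)$. Hence $P_y$ is generated exactly by $G(y,z,z')=(y/2+z/\sqrt2,\tau(z'))$, where $(z,z')$ is standard Gaussian and $\tau$ is the monotone map from $\mathcal N(0,1)$ to the law of $T$.

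Let $P'_y$ be the posterior for a general $\psi$, and put $g(y)=\E[\psi(U)|Y=y]$. For a $1$-Lipschitz function $\varphi$ we have
\[
P'_y\varphi-P_y\varphi=\eta\,\E[\psi(U)\Delta(U)|Y=y],\qquad \Delta(u)\coloneqq\E\big[\varphi(u,T_0+\eta^{-1/2})-\varphi(u,T_0)\big].
\]
The function $\Delta$ is $2$-Lipschitz with $|\Delta|\le\eta^{-1/2}$, and $\Delta\equiv\eta^{-1/2}$ for $\varphi(u,t)=t$. Since $\E[|\Delta(U)-\Delta(y/2)|\,|\,Y=y]\le\sqrt{2n}$, it follows that
\begin{equation}\label{eq:sandwich}
\sqrt\eta\,|g(y)|\le W_1(P_y,P'_y)\le\sqrt\eta\,|g(y)|+\sqrt{2n}\,\eta .
\end{equation}

We choose $\psi$ such that $g$ is a narrow peak at $\tilde y$. Let $a=p_Y(\tilde y)$, $\omega=\sqrt{\log(1/\eta)/(4n)}$ and $\kappa(\zeta)=(2\pi)^{-n}\prod_{j=1}^n(1-|\zeta_j|/\omega)_+$. The Fej\'er kernel $k_\omega(y)=\int\kappa(\zeta)\cos\langle\zeta,y\rangle\dx\zeta$ is a probability density with $k_\omega(0)=(\omega/2\pi)^n$, and it is an approximate identity as $\omega\to\infty$. Set
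\[
\psi(u)\coloneqq\frac{\sqrt\eta}{2a}\int\kappa(\zeta)\,e^{\|\zeta\|^2}\cos\langle\zeta,2u-\tilde y\rangle\dx\zeta .
\]
On the support of $\kappa$ we have $e^{\|\zeta\|^2}\le\eta^{-1/4}$, so $|\psi|\le\eta^{1/4}k_\omega(0)/(2a)\le1$ for small $\varepsilon$. Given $Y=y$, the vector $2U$ has law $\mathcal N(y,2I_n)$, and therefore
\[
g(y)=\frac{\sqrt\eta}{2a}\,k_\omega(y-\tilde y).
\]
Since $\E[k_\omega(Y-\tilde y)]\to a$ as $\varepsilon\to0$, we get $\E|g(Y)|\le\sqrt\eta$ for small $\varepsilon$. By \eqref{eq:sandwich}, the loss of $G$ under the second prior is at most $(1+\sqrt{2n})\eta=\varepsilon$, which proves (ii). Also by \eqref{eq:sandwich}, $W_1(P_{\tilde y},P'_{\tilde y})\ge\frac{\eta}{2a}(\omega/2\pi)^n$, which gives (iii). The last statement follows from the triangle inequality.
\end{proof}

\begin{remark}
Both problems in Theorem~\ref{thm:lower} satisfy the Lipschitz assumptions with constants independent of $\varepsilon$. Other noise levels are obtained by multiplying $Y$ by $\sigma$. Since $S_n\le(2\pi e/n)^{n/2}$, the first bound in \eqref{eq:main} is, as $\varepsilon\to0$, at most
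\[
(3e+o(1))\,\frac\varepsilon{\sigma^np_Y(\tilde y)}\Big(\frac{4e\log(1/\varepsilon)}{\pi n}\Big)^{n/2}.
\]
Thus the upper and lower bounds agree asymptotically up to a factor $C^n$ with an absolute constant $C$.
\end{remark}

\section{Explicit Guarantees for Conditional Generative Models}\label{sec:models}

We now describe three situations in which problem \eqref{eq:program} can be avoided: the density of the generator can be evaluated, further observations from $P_Y$ are available, or the generated density is smooth in $y$. Throughout, $\alpha=(2\pi\sigma^2)^{n/2}p_Y(\tilde y)$.

\subsection{Conditional Normalizing Flows}

A conditional normalizing flow provides samples from $Q_y$ together with a positive, jointly measurable density $q_y(x)$. Maximum likelihood training aims at
\begin{equation}\label{eq:klloss}
\E_{y\sim P_Y}\big[\KL(P_{X|Y=y},Q_y)\big]\le\varepsilon .
\end{equation}
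In this subsection, let $Y=f(X)+\sigma\Xi$ with measurable $f$ and a prior density $p_X$. No moment bound is needed. The log-density of the posterior is affine in $y$ up to its normalization. Hence the posterior density at $\tilde y$ is proportional to the geometric mean of those at $\tilde y+h$ and $\tilde y-h$, for every $h$. This identity involves neither $f$ nor the prior, so we can impose it on the flow.

Given a parameter $D\ge1$, repeat the following steps until a sample is accepted.
\begin{enumerate}
\item Draw $h$ uniformly from the ball $\|h\|\le\sigma/(4D)$, and draw $x\sim Q_{\tilde y+h}$.
\item Accept $x$ with probability
\[
\max\bigg\{\frac12,\ \frac{2\sqrt{q_{\tilde y+h}(x)\,q_{\tilde y-h}(x)}}{q_{\tilde y+h}(x)+q_{\tilde y-h}(x)}\bigg\}.
\]
\end{enumerate}
The expected number of proposals is at most two. Let $Q^D_{\tilde y}$ be the law of the accepted sample.

\begin{theorem}\label{thm:kl}
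Assume \eqref{eq:klloss}, and let $\tilde y\in\R^n$ and $D\ge1$. Put $\tau=0$ if $\|f(X)-\tilde y\|\le\sigma D$ almost surely, and $\tau=\frac4{3\alpha}e^{-D^2/2}$ otherwise. If $\tau\le1/8$, then
\[
\KL(P_{X|Y=\tilde y},Q^D_{\tilde y})\le\frac{10\,(4D)^n}{S_n\,\sigma^np_Y(\tilde y)}\,\varepsilon+5\tau .
\]
In particular, the error is $O(\varepsilon)$ for bounded $f$ and a suitable fixed $D$. For arbitrary $f$ and $0<\varepsilon\le\alpha/11$, the choice $D=\sqrt{2\log(1/\varepsilon)}$ gives the bound $C_n\frac\varepsilon\alpha\log^{n/2}(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $\sigma=1$, $\tilde y=0$, $r=1/(4D)$ and $\|h\|\le r$. We write $p_h$ for the posterior density at $h$, and $\E_h$ for the uniform average over the ball of radius $r$. Put $\Phi(a,b)=\max\{\sqrt{ab},(a+b)/4\}$. The acceptance probability equals $2\Phi(q_h,q_{-h})/(q_h+q_{-h})$, which is even in $h$. Hence the density of $Q^D_0$ is proportional to $\E_h[\Phi(q_h,q_{-h})]$.

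\emph{Bounds on the posterior.} We have $p_h=e^{\langle h,f\rangle}p_0/c(h)$ with $c(h)=\int e^{\langle h,f\rangle}p_0\dx x$. Let $A=\{x:\|f(x)\|\le D\}$. Since $p_0=e^{-\|f\|^2/2}p_X/\alpha$ and $rt-t^2/2\le1/4-D^2/2$ for $t\ge D$, we get $\int_{A^c}e^{r\|f\|}p_0\dx x\le\tau$. On $A$ it holds $|\langle h,f\rangle|\le1/4$. Therefore
\[
\tfrac23\le\tfrac78e^{-1/4}\le c(h)\le e^{1/4}+\tfrac18\le\tfrac32,
\]
and consequently
\begin{equation}\label{eq:ratios}
\tfrac12p_0\le p_h\le2p_0\ \text{ on }A,\qquad \int_{A^c}p_h\dx x\le\tfrac32\tau,\qquad p_Y(h)=p_Y(0)\,c(h)\,e^{-\|h\|^2/2}\ge\tfrac35p_Y(0).
\end{equation}
Moreover, $s_h\coloneqq\sqrt{p_hp_{-h}}=b_hp_0$ with the constant $b_h=(c(h)c(-h))^{-1/2}\ge2/3$.

\emph{A pointwise inequality.} Let $\ell(a,b)=a\log(a/b)-a+b$, with $\ell(0,b)=b$. This function is nonnegative and jointly convex, and $\ell(a,b)=a\chi(b/a)$ with the convex function $\chi(t)=t-1-\log t$. Abbreviate $\bar p=(p_h+p_{-h})/2$, $\bar q=(q_h+q_{-h})/2$ and $\Phi_h=\Phi(q_h,q_{-h})$, so that $\bar q/2\le\Phi_h\le\bar q$. We claim that
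\begin{equation}\label{eq:pointwise}
\ell(s_h,\Phi_h)\le2\ell(p_h,q_h)+2\ell(p_{-h},q_{-h})+2\bar p\,1_{A^c}.
\end{equation}
Where $p_0=0$, this follows from $\Phi_h\le\bar q$. So let $p_0>0$.

On $A$, the ratio $p_h/p_{-h}$ lies in $[1/4,4]$ by \eqref{eq:ratios}. Thus $s_h=\Phi(p_h,p_{-h})$ and $s_h\le2p_{\pm h}$. As $\Phi$ is monotone in both arguments and homogeneous of degree one, $\Phi_h/s_h$ lies between $q_h/p_h$ and $q_{-h}/p_{-h}$. Hence $\chi(\Phi_h/s_h)\le\chi(q_h/p_h)+\chi(q_{-h}/p_{-h})$, and \eqref{eq:pointwise} follows.

On $A^c$ we use $s_h\le\bar p$, $\log2<1$ and the elementary inequality $\log_+(1/t)+t\le2\chi(t)+2$ for $t>0$. They give
\[
\ell(s_h,\Phi_h)\le s_h\log\frac{2\bar p}{\bar q}-s_h+\bar q\le\bar p\log_+\frac{\bar p}{\bar q}+\bar q\le2\ell(\bar p,\bar q)+2\bar p,
\]
and \eqref{eq:pointwise} follows from the convexity of $\ell$.

\emph{Averaging.} For probability densities $p,q$ and constants $b,b'>0$ it holds
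\[
\int\ell(bp,b'q)\dx x=b\,\KL(p,q)+\ell(b,b')\ge b\,\KL(p,q).
\]
We apply this with $b=\E_h[b_h]\ge2/3$, and then use Jensen's inequality, \eqref{eq:pointwise} and \eqref{eq:ratios} to get
\[
\tfrac23\KL(P_{X|Y=0},Q^D_0)\le\int\ell\big(\E_h[s_h],\E_h[\Phi_h]\big)\dx x\le\E_h\int\ell(s_h,\Phi_h)\dx x\le4\,\E_h[\KL(p_h,q_h)]+3\tau .
\]
By \eqref{eq:klloss} and the last bound in \eqref{eq:ratios}, $\E_h[\KL(p_h,q_h)]\le\frac53\varepsilon/(S_nr^np_Y(0))$. This proves the estimate. For $D=\sqrt{2\log(1/\varepsilon)}$ and $\varepsilon\le\alpha/11$ we have $D\ge1$ and $\tau\le\frac{4\varepsilon}{3\alpha}\le\frac18$, which gives the last statement.
\end{proof}

\begin{remark}
The uncorrected flow has no such guarantee. Let $X\sim\mathcal N(0,1)$ and $Y=Xe_1+\Xi$, where $e_1$ is the first unit vector. The Lipschitz flow $G(y,z)=y_1/2+z/\sqrt2+(\delta-\|y\|)_+$ has KL error $(\delta-\|y\|)_+^2$ at $y$. Its loss $\varepsilon$ has order $\delta^{n+2}$, so its error at $0$ has order $\varepsilon^{2/(n+2)}$.

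The linear rate cannot be improved. For $f=0$, the flow with $Q_y=\mathcal N(0,1)$ has loss $\varepsilon$ under both priors $\mathcal N(\pm\sqrt{2\varepsilon},1)$. Their total variation distance has order $\sqrt\varepsilon$, so by Pinsker's inequality every output has KL error of order at least $\varepsilon$ for one of them.
\end{remark}

\subsection{Conditional Wasserstein GANs}

Conditional Wasserstein generative adversarial networks (GANs) aim directly at \eqref{eq:loss}, but they provide only samples. If we can also draw observations from $P_Y$, then posterior expectations are obtained at the optimal rate by a weighted average with the sinc kernel. The weights change sign, so this procedure does not yield a sampler.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon\le\alpha M/2$, and put
\[
\omega\coloneqq\sqrt{2\log(2nM^2/\varepsilon^2)},\qquad K(y)\coloneqq\prod_{j=1}^n\frac{\sin(\omega(y_j-\tilde y_j)/\sigma)}{\pi(y_j-\tilde y_j)}.
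\]
Then, for independent $Y\sim P_Y$ and $Z\sim P_Z$ and every $1$-Lipschitz function $\varphi$,
\[
\bigg|\frac{\E[K(Y)\,\varphi(G(Y,Z))]}{\E[K(Y)]}-P_{X|Y=\tilde y}\,\varphi\bigg|\le\frac{2\big((\omega/\pi)^n+1\big)}{\sigma^np_Y(\tilde y)}\,\varepsilon .
\]
\end{proposition}

\begin{proof}
Let $\sigma=1$, $\tilde y=0$, and let $\gamma_n$ be the standard Gaussian density on $\R^n$. Adding a constant to $\varphi$, we may assume $P^\mu_0\varphi=0$, that is, $\E[\varphi(X)\gamma_n(U)]=0$. Then $|\varphi(0)|\le\int\|x\|\dx P^\mu_0\le M/\alpha$, and so $\E|\varphi(X)|\le2M/\alpha$.

From $K(y)=(2\pi)^{-n}\int_{[-\omega,\omega]^n}e^{i\langle\zeta,y\rangle}\dx\zeta$ we get, for every $u$,
\[
\big|\E[K(u+\Xi)]-\gamma_n(u)\big|\le(2\pi)^{-n}\int_{\|\zeta\|_\infty>\omega}e^{-\|\zeta\|^2/2}\dx\zeta\le\frac{2ne^{-\omega^2/2}}{(2\pi)^{n/2}}=\frac{\varepsilon^2}{(2\pi)^{n/2}M^2}.
\]
Since $\varepsilon\le\alpha M/2$, this implies $\E[K(Y)]\ge p_Y(0)/2$ and $|\E[K(Y)\varphi(X)]|\le\varepsilon$. Finally, $|K|\le(\omega/\pi)^n$ and \eqref{eq:loss} give
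\[
\big|\E[K(Y)\varphi(G(Y,Z))]-\E[K(Y)\varphi(X)]\big|=\big|\E[K(Y)(Q_Y\varphi-P^\mu_Y\varphi)]\big|\le(\omega/\pi)^n\varepsilon .
\]
Combining the three estimates proves the claim.
\end{proof}

\subsection{Conditional Variational Autoencoders}

If the generated density is smooth in $y$, a standard interpolation argument improves \eqref{eq:old} without any correction. The following result applies, for example, to a conditional variational autoencoder with a Gaussian decoder of fixed covariance, provided that the decoder mean and its $y$-derivatives up to order $s$ are bounded near $\tilde y$, uniformly in $z$.

\begin{proposition}\label{prop:smooth}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon\le1$ and let $s\ge1$ be an integer. Assume that for $\|y-\tilde y\|\le1$ the measure $Q_y$ has a density $q_y(x)$ which is $s$ times continuously differentiable in $y$, with $\int\|x\|\,|\partial_y^\beta q_y(x)|\dx x\le\Lambda$ for all $|\beta|=s$. Then
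\[
W_1(P_{X|Y=\tilde y},Q_{\tilde y})\le C\varepsilon^{\frac s{n+s}},
\]
where $C$ depends only on $s$, $\Lambda$, $\tilde y$ and the inverse problem.
\end{proposition}

\begin{proof}
Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and put $g(y)=P^\mu_y\varphi-Q_y\varphi$. The function $y\mapsto P^\mu_y\varphi$ is a quotient of Gaussian convolutions of two measures with total variation at most $M$ and $1$, and the denominator is bounded below on $\|y-\tilde y\|\le1$. So its derivatives of order $s$ are bounded there, uniformly in $\varphi$.

Choose a bounded function $k$ on the unit ball with $\int k(h)p(h)\dx h=p(0)$ for all polynomials $p$ of degree less than $s$. Taylor's formula with integral remainder, applied to $P^\mu_y\varphi$ and to $q_y(x)$, and then \eqref{eq:loss} give, for $0<r\le1$,
\[
|g(\tilde y)|\le Cr^s+\Big|\int k(h)\,g(\tilde y+rh)\dx h\Big|\le Cr^s+C\varepsilon r^{-n}.
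\]
Take $r=\varepsilon^{1/(n+s)}$ and the supremum over $\varphi$.
\end{proof}

Smoothness of the map $y\mapsto G(y,z)$ cannot replace smoothness of the density here, see Proposition~\ref{prop:raw}.

\section{Conclusion}

For noise with a Gaussian component, an averaged Wasserstein loss $\varepsilon$ determines the posterior at every single observation up to an error of order $\varepsilon\log^{n/2}(1/\varepsilon)$, and in general no better. The exponent $1/(n+1)$ is the price for evaluating a Lipschitz generator at the given observation only. For normalizing flows under additive Gaussian noise, comparing the densities at two symmetric perturbations of the observation suffices for a linear or almost linear KL guarantee.

The dimension has not disappeared from the bounds. It remains in the power of the logarithm and in the normalized evidence $\alpha$, which is typically exponentially small in $n$. By Theorem~\ref{thm:lower}, both are unavoidable in the Wasserstein bound without further assumptions. It remains open whether the rate of Theorem~\ref{thm:main} can be attained by an efficient sampler that sees only samples of the generator, and whether the term $N\log^2(eN)$ in \eqref{eq:main} is needed for very unlikely observations.

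\appendix

\section{Examples on the Sharpness of the Exponent $1/(n+1)$}\label{app:examples}

In this appendix, $c$ and $C$ are positive constants that depend only on $n$, and $\gamma_k$ is the standard Gaussian density on $\R^k$. Both examples satisfy the Lipschitz assumptions with constants independent of the parameter $\delta$.

The first example shows that the correction cannot be omitted, even for a linear Gaussian problem and generators that are infinitely smooth in $y$. The mechanism is the phase mixing known from kinetic theory: an oscillation of the latent density is visible from one direction and averages out from the others.

\begin{proposition}\label{prop:raw}
Let $X\sim\mathcal N(0,1)$ and $Y=Xe_1+\Xi\in\R^n$. For all small $\delta>0$ there is a generator $G$ with
\[
\E_{y\sim P_Y}\big[W_1(P_{X|Y=y},Q_y)\big]\le C\delta^{n+1},\qquad W_1(P_{X|Y=0},Q_0)\ge c\,\delta,
\]
such that each derivative $\partial_y^\beta G$ with $|\beta|\ge1$ is bounded uniformly in $y$, $z$ and $\delta$.
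\end{proposition}

\begin{proof}
The posterior is $\mathcal N(y_1/2,1/2)$. Let $P_Z=\mathcal N(0,I_{n+1})$ with coordinates $z_0,\dots,z_n$, and let $\theta(y)=(1,y)/\sqrt{1+\|y\|^2}$. Define $g(y,z)=\langle\theta(y),z\rangle$ for $\|z\|\le1$ and $g(y,z)=z_0$ otherwise. By rotation invariance, $g(y,\cdot)_\#P_Z=\mathcal N(0,1)$ for all $y$.

Fix a smooth radial function $\rho\not\equiv0$, supported in the unit ball, with $0\le\rho\le\gamma_{n+1}$. Then $\gamma_{n+1}(z)+\rho(z)\sin(z_0/\delta)$ is a probability density. Let $T_\delta$ be a measurable map that pushes $P_Z$ forward to it, and set
\[
G(y,z)\coloneqq y_1/2+g(y,T_\delta(z))/\sqrt2 .
\]
The bounds on $\partial_y^\beta G$ hold because all derivatives of $\theta$ are bounded. Moreover,
\[
\sqrt2\,W_1(P_{X|Y=y},Q_y)=\sup_\varphi\int\varphi(\langle\theta(y),z\rangle)\,\rho(z)\sin(z_0/\delta)\dx z,
\]
where the supremum may be taken over smooth $1$-Lipschitz functions with $\varphi(0)=0$. At $y=0$, the choice $\varphi(t)=\delta\sin(t/\delta)$ gives $\delta\int\rho(z)\sin^2(z_0/\delta)\dx z\ge c\,\delta$ for small $\delta$.

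For $y\ne0$, the unit vector $v=(\|y\|,-y/\|y\|)/\sqrt{1+\|y\|^2}$ is orthogonal to $\theta(y)$, and $v_0\ge\min\{\|y\|,1\}/\sqrt2$. We integrate by parts once in $z_0$, and then $k$ times in the direction $v$. The latter derivatives fall only on $\rho$ and $\partial_{z_0}\rho$, so the integral is at most $C\delta(\delta/v_0)^k$ for $k\in\{0,n+1\}$. Hence
\[
W_1(P_{X|Y=y},Q_y)\le C\delta\,\big(\min\{1,(\delta/\|y\|)^{n+1}\}+\delta^{n+1}\big).
\]
Integration against the bounded density $p_Y$ gives the bound on the loss.
\end{proof}

The second example shows that, under the Lipschitz assumptions alone, no correction improves the exponent unless it uses further information on the likelihood.

\begin{proposition}
Let $X$ be uniform on $[-1,1]$, let $Q_y=P_X$ for all $y$, and let $\|\tilde y\|=1$. For every $0<\delta\le1/2$ there are two likelihoods, both with evidence $\gamma_n$, under which the loss is at most $C\delta^{n+1}$ and whose posteriors at $\tilde y$ have Wasserstein distance $\delta/3$.
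\end{proposition}

\begin{proof}
The function $b(y)=(\delta-\|y-\tilde y\|)_+-(\delta-\|y+\tilde y\|)_+$ is odd and $1$-Lipschitz with $|b|\le1/2$. Thus $\gamma_n(y)$ and $\gamma_n(y)(1+xb(y))$, $x\in[-1,1]$, are likelihoods with evidence $\gamma_n$, and their logarithms are $(r+2)$-Lipschitz on $\|y\|\le r$. The first has the posterior $P_X$, so its loss is zero. The second has the posterior density $(1+xb(y))/2$. The two distribution functions differ by $|b(y)|(1-x^2)/4$, so the Wasserstein distance of the posteriors is $|b(y)|/3$. It remains to note that $b(\tilde y)=\delta$ and $\int|b|\gamma_n\dx y\le C\delta^{n+1}$.
\end{proof}

\end{document}
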